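# How Far Back Can an Induction Head Look? A Depth–Weight Tradeoff for ALiBi Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yu, E and Wu (2024) showed that two-layer ALiBi transformers efficiently implement the in-context $n$-gram induction head, under the assumption $n\le 100$. We determine the cost of removing this assumption. In the *weight* analysis, we prove that a depth-$U$ transformer that is accurate at all lengths needs sublayer norms $\exp(\tilde\Theta(n^{1/(2U-2)}))$, and that such norms suffice. For two layers the answer is $\exp(\Theta(\sqrt n))$. Even the "lazy" task of copying a token at lag $n$ costs $\exp(\tilde\Theta(n^{1/(2U)}))$. The lower bounds allow exact arithmetic, dot-product attention, feed-forward networks, and any number of heads and dimensions. In the *depth* analysis, we prove that $\Theta(\log n/\log\log n)$ layers are necessary and sufficient for either task at polynomial size.

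## 1 Introduction

An induction head finds earlier occurrences of the current context and predicts what followed them (Elhage et al., 2021). Wang, Yu, E and Wu (2024), henceforth WYEW, formalized a version $\mathsf{IH}_n$ that matches patches of $n-1$ tokens. They approximated it, uniformly in the sequence length, by a two-layer transformer with ALiBi positional encoding (Press et al., 2022). The first layer assembles the patch by combining exponentially decaying heads, and the second layer retrieves.

Their theorem assumes $n\le100$, which absorbs a factor $e^{0.01n}$ in the proof, and it does not bound the weights. With a free positional bias for each offset, no such restriction is needed, because one head can point at each lag. An ALiBi head can only prefer recent tokens. On the other hand, dot products, feed-forward networks (FFNs) and further layers might compensate. This suggests a first question:

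> *(Weights). How large must the weights of a depth-$U$ ALiBi transformer be to implement an in-context $n$-gram?*

The answer turns out to be superpolynomial at every fixed depth, which raises a second:

> *(Depth). How many layers does an ALiBi transformer of polynomial size need?*

Our contributions are as follows.

- **Weight analysis: each layer multiplies the visible window.** We find the optimal exponent at every depth, for both the lazy $n$-gram and the induction head. With norms at most $B$, one layer lengthens the window that can be read exactly by a factor of about $\log^2B$. The induction head spends one layer on retrieval.
- **Depth analysis: no constant depth is enough.** At polynomial size, both targets need $\Omega(\log n/\log\log n)$ layers, and an explicit construction attains this order.

To our knowledge, earlier bounds on the weights needed for a delay cover one linear layer, and earlier unconditional depth separations for softmax transformers restrict width or precision. Appendix A discusses related work and the origin of the tools we use.

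## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the $\ell_\infty$ norm and its operator norm, and $\|A\|_{1,1}=\sum_{ij}|A_{ij}|$. Logarithms are natural. The symbols $O,\Omega,\Theta$ hide absolute constants. The symbol $\tilde\Theta$ also hides powers of $\log n$ and constants depending on $U$.

**Targets.** Tokens are $x_1,x_2,\dots\in\{\pm1\}$, as in the approximation experiments of WYEW, preceded by a start token $x_0=\#$. Let $X_{i:j}=(x_i,\dots,x_j)^\top$. For $L>n\ge3$, the lazy and rich targets are

$$
\mathsf G_n(X)=x_{L-n+2},\qquad 
\mathsf{IH}_n(X)=\sum_{s=n}^{L-1}x_s\,\mathrm{softmax}\Big(\big(X_{L-n+2:L}^\top W^\star X_{\nu-n+1:\nu-1}\big)_{\nu=n}^{L-1}\Big)_s .
$$

**Transformer.** Each of the three symbols has an embedding in $\mathbb R^D$. A layer maps the states $(z_s)$ to $\tilde z_s+\mathsf{FFN}(\tilde z_s)$, where

$$
\tilde z_s=z_s+\sum_{h=1}^H V_h\sum_{j<s}\pi^h_{s,j}z_j,\qquad \pi^h_{s,j}\propto\exp\big(z_s^\top A_hz_j-p_h(s-j)\big).
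$$

Here $A_h=W_Q^\top W_K$ and $V_h=W_OW_V$, the slopes $p_h$ are arbitrary reals, and $\mathsf{FFN}$ is a two-layer ReLU network of width $M$. Attention at $s=0$ returns $0$. The output $\mathsf{TF}(X)$ is the first coordinate of $z_L$ after $U$ layers. Its *error* on a target $f$ is $\sup_{L>n}\max_X|\mathsf{TF}(X)-f(X)|$, the measure used in Theorem 3.3 of WYEW.

**Definition 2.1 (Gain and size).** Let $B,S\ge2$. A transformer has *gain* at most $B$ if, in every layer:

1. all states $z_s,\tilde z_s$ lie in $[-B,B]^D$ on every input;
2. $\sum_h\|V_h\|\le B$ and $\max_h\|A_h\|_{1,1}\le B$;
3. the FFN is $B$-Lipschitz on $[-B,B]^D$.

It has *size* at most $S$ if $D$, $H$, $M$ and the absolute values of all parameters are at most $S$.

Gain places no limit on $D$, $H$ or $M$. Size $S$ implies gain $S^{O(U)}$, since a layer enlarges the states by a factor $S^{O(1)}$.

## 3 The Cost of Long $n$-grams at a Fixed Depth

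### 3.1 Lower Bound

**Theorem 3.1 (any width, any number of heads).** *Let $\mathsf{TF}$ have depth $U$ and gain at most $B$.*

1. *If $n\ge(200\,U\log B)^{2U}+2$, its error on $\mathsf G_n$ is at least $0.9$.*
2. *If $U\ge2$, $n\ge4(200\,U\log B)^{2U-2}+1$, and $W^\star=\beta I$ with $\beta\ge2\log n$, its error on $\mathsf{IH}_n$ is at least $0.9$.*

*In both cases the error occurs at a length $L\le n^2B^{O(U)}$.*

The constant predictor $0$ has error at most $1$, so these transformers barely improve on it in the worst case. The proof, in Appendix B.1, does not need the start token. It also applies to any token domain containing $\pm1$.

**Proof idea.** We construct two distinct words of length $O((U\log B)^2)$ in which each letter has almost the same total weight under *every* exponential decay. The agreement is in relative error, so it survives any reweighting of the letters by dot products. We then substitute this pair into itself $U$ times. Each layer can undo only one level of the substitution.

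**Remark 3.2 (Other encodings).** The proof allows each head to replace $e^{-pt}$ by a mixture $\int_{[0,\infty)}e^{-pt}\mu(dp)$ with $\mu\ge0$. This includes the logarithmic KERPLE kernel $(1+r_2t)^{-r_1}$ (Chi et al., 2022). In contrast, a free per-offset bias implements $\mathsf{IH}_n$ in two layers with polynomial gain.

**Remark 3.3 (Long inputs are needed).** For $L\le L_0$, two layers of gain $\mathrm{poly}(L_0)$ approximate $\mathsf G_n$. Following Kazemnejad et al. (2023), a uniform head reads $1/s$ from the start token and the FFN converts it to $(s,s^2)$. The next layer then uses the logit $-C(j-s+n-2)^2$. So the length in Theorem 3.1 must in general be at least a power of $B$.

### 3.2 A Matching Construction

**Theorem 3.4.** *Let $\varepsilon\in(0,1/2]$. Put $E_1=\sqrt n$ and $E_U=n^{1/(2U)}\sqrt{\log n}+\log n$ for $U\ge2$.*

1. *A transformer of depth $U$ and gain $e^{O(E_U)}$ has error at most $\varepsilon$ on $\mathsf G_n$.*
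2. *For every $W^\star$, a transformer of depth $U+1$ and gain $e^{O(E_U)}+O(\|W^\star\|_{1,1}+\log(1/\varepsilon))$ has error at most $\varepsilon$ on $\mathsf{IH}_n$.*

The proof is in Appendix B.2. Let $B_U^\star(f)$ be the infimum of the gains at which depth $U$ achieves error at most $1/2$ on $f$. The two theorems give the following.

**Corollary 3.5 (Depth–weight tradeoff).** *Fix $U$, and let $W^\star=\beta I$ with $2\log n\le\beta\le n$. Then*

$$
\log B_U^\star(\mathsf G_n)=\tilde\Theta\big(n^{1/(2U)}\big),\qquad 
\log B_U^\star(\mathsf{IH}_n)=\tilde\Theta\big(n^{1/(2U-2)}\big)\quad(U\ge2).
$$

*For two layers, $\log B_2^\star(\mathsf{IH}_n)=\Theta(\sqrt n)$.*

**The role of FFNs.** In WYEW, FFNs serve to express general similarity functions. Here they have another use. An FFN converts the known window into indicators of patterns. Aperiodic patterns occur sparsely, and exponential kernels can locate sparse events at much larger distances. The construction uses dot products only to correct the normalization at the start token and to retrieve. Without nonlinearity, the contributions of the layers merely add, even though $\mathsf G_n$ is itself linear.

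**Proposition 3.6 (no FFNs, no dot products).** *If all FFNs and all $A_h$ vanish, and a transformer of depth $U$ and gain $B$ has error at most $1/2$ on $\mathsf G_n$, then $n=O(U\log B)$.*

## 4 The Depth of Polynomial-Size Transformers

The networks in Theorem 3.4 may be exponentially wide. At the depth where polynomial gain becomes possible, up to a constant factor, all other resources can be made polynomial too.

**Theorem 4.1.** *Let $f$ be $\mathsf G_n$, or $\mathsf{IH}_n$ with $W^\star=\beta I$ and $2\log n\le\beta\le n$. As $n\to\infty$:*

1. *Any transformer of size $\mathrm{poly}(n)$ with error at most $1/2$ on $f$ has depth at least $(\tfrac16-o(1))\log n/\log\log n$.*
2. *Some transformer of size $\mathrm{poly}(n)$ and depth $O(\log n/\log\log n)$ has error at most $e^{-n}$ on $f$.*

**Proof idea.** Hashing splits the aperiodic positions into polynomially many sparse channels. Each marked position measures the exact gap to its predecessor in its channel. A later position reads these gaps through coarse filters and adds them up. Periodic stretches are filled in by continuation. In this way a constant number of layers multiplies the window by $\Theta((\log n)^{1/3})$. The details are in Appendix C.

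## 5 Conclusion

Under ALiBi, the efficiency of two-layer induction heads depends on $n$ being small. Longer patterns must be paid for in weights or in layers, and we have determined the exponent of this tradeoff at every depth. The results concern worst-case approximation, and the constructions are for Boolean tokens. The remaining factor $\sqrt{\log n}$, random inputs, and training dynamics are not settled here.

---

# Appendix

## A Related Works

**Expressiveness of induction heads.** WYEW build on the exponential-sum approximations of Wang and E (2024). Rajaraman et al. (2024), Ekbote et al. (2025) and D'Angelo et al. (2026) give constant-depth constructions of in-context $n$-grams with per-offset positional parameters. Jelassi et al. (2024) use hard attention windows for the same purpose. Singh et al. (2026) report an experiment in which ALiBi fails to select a non-adjacent offset. Ran-Milo et al. (2024) prove that one real diagonal linear recurrence needs exponential dimension or parameters to express a delay. Proposition 3.6 is a multilayer analogue. Theorems 3.1 and 3.4 show that the nonlinear answer is different.

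**Tools from analysis and combinatorics on words.** Borwein, Erdélyi and Kós (1999) showed that the least supremum on $[0,1]$ of a nonzero polynomial of degree at most $n$ with coefficients in $\{0,\pm1\}$ is $e^{-\Theta(\sqrt n)}$. This is the source of the square root at a single layer, and Lemmas B.1 and B.3 are variants of their two bounds. Lemma D.2 is due to Robson (1989). Chase (2021) combined it with estimates for polynomials with separated supports. Nested substitutions of hard-to-distinguish words go back to Prouhet and appear in Dudík and Schulman (2003). Our channels use the fingerprints of Karp and Rabin (1987), in the spirit of the synchronizing sets of Kempa and Kociumaka (2019). We prove the versions we need.

**Comparison with other depth separations.** Chen, Peng and Wu (2024) prove depth–width tradeoffs through communication complexity, so their lower bounds disappear at large width. Yang, Cadilhac and Chiang (2025) prove a depth hierarchy for fixed-precision transformers, including ALiBi. Our hierarchy holds in exact arithmetic at any width. It concerns a target as simple as one token at a fixed lag, and it has matching exponents.

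**Comparison with Guo et al. (2026).** Their width-independent obstruction to copying comes from rounding on long constant runs, with a threshold exponential in the precision. Ours involves no rounding, and at fixed depth it occurs at a lag polynomial in $\log B$.

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

Write $a=+1$ and $b=-1$. For a word $w$ and a letter $c$, let $G_c^w(\lambda)=\sum_{j:w_j=c}e^{\lambda j}$. Two distinct words $w,w'$ of equal length, each containing both letters, are **$\delta$-twins** if

$$
e^{-\delta}\le G^w_c(\lambda)/G^{w'}_c(\lambda)\le e^{\delta}\qquad\text{for all }c\in\{a,b\},\ \lambda\in\mathbb R .
$$

**Lemma B.1 (Short twins).** *For each integer $r\ge30$ there is a substitution $\phi$ such that $\phi(a),\phi(b)$ are $\delta$-twins of length $16r^2+3$, with $\delta=4r^22^{-r}$. Moreover, for nonempty $v$ and any $\ell$, every occurrence of $\phi^\ell(v)$ in $\phi^\ell(w)$ is the image of an occurrence of $v$ in $w$.*

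*Proof.* Let $N=4r^2$. For $\gamma\in\{a,b\}^N$ put $M_i(\gamma)=\sum_{j:\gamma_j=a}(j/N)^i\in[0,N]$. Since $(N2^r+1)^r<2^N$, there are distinct $\gamma,\gamma'$ with $|M_i(\gamma)-M_i(\gamma')|\le2^{-r}$ for $0\le i<r$. Hence $|M_i(\gamma)-M_i(\gamma')|\le N2^{i-r}$ for all $i\geq0$. Expanding the exponential gives

$$
|G_a^\gamma(\lambda)-G_a^{\gamma'}(\lambda)|\le\sum_{i\ge0}\frac{|N\lambda|^i}{i!}N2^{i-r}=\delta e^{2N|\lambda|}.
$$

The difference for the letter $b$ is the negative of that for $a$. Set

$$
\phi(a)=b\,a^{2N}\,b\,\gamma\,b^N a,\qquad \phi(b)=b\,a^{2N}\,b\,\gamma'\,b^Na .
$$

Index these words from $-2N-1$ to $2N+1$, which does not affect ratios. Each letter occurs at an index $\le-2N$ and at an index $\ge2N$. So every $G_c$ is at least $e^{2N|\lambda|}$, and the words are $\delta$-twins.

In any concatenation of these words, $a^{2N}$ occurs only at the displayed places. Thus every occurrence of $\phi(a)$ or $\phi(b)$ is aligned. The last claim follows by induction on $\ell$. ∎

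Now let $\phi_1,\dots,\phi_U$ be substitutions, each sending $a,b$ to a pair of $\delta$-twins, with $\delta\le1/10$. Let $\Phi_u=\phi_1\circ\cdots\circ\phi_u$ and $k_u=|\Phi_u(a)|$, with $k_0=1$.

An input $\#\Phi_U(w)$ splits, after the start token, into *$u$-blocks* of length $k_u$. Each reads $\Phi_u(c)$ for a letter $c$, and its $(u-1)$-blocks spell $\phi_u(c)$. The *$u$-type* of a position is the letter of its $u$-block together with its offset in that block. Put

$$
R=2k_U,\qquad \Lambda=R\left\lceil\frac{2B^3+\log(1/\delta)}{\delta}\right\rceil .
$$

**Lemma B.2 (One level per layer).** *Let $X,X'$ be two such inputs that agree up to position $3U\Lambda$. If $L>3U\Lambda$ has the same $U$-type in both, then the outputs at $L$ differ by at most $B^{9U}\delta$.*

*Proof.* Let $R_u=k_{u+1}+\dots+k_U\le R$ and $\varepsilon_u=(B^{9u}-1)\delta$. We prove by induction:

$(\ast_u)$ *If $s,s'>3u\Lambda$, $|s-s'|\le R_u$, and $s$ in $X$ has the same $u$-type as $s'$ in $X'$, then their states after layer $u$ differ by at most $\varepsilon_u$.*

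For $u=0$ the tokens are equal. Assume $(\ast_{u-1})$, write $\varepsilon=\varepsilon_{u-1}$, and take $s,s'$ as in $(\ast_u)$. By symmetry assume $\Delta=s'-s\ge0$. It is a multiple of $k_u$. The two positions have the same $(u-1)$-type, so their incoming states differ by at most $\varepsilon$.

Fix a head of layer $u$. Write its positional kernel as $\rho(t)=\int e^{-pt}\mu(dp)$, where $\mu$ is a point mass or is supported on $[0,\infty)$. Dot-product logits are bounded by $B^3$ in absolute value. They change by at most $2B^2\varepsilon$ when query and key each change by at most $\varepsilon$. Put $\theta=\delta/R$, so that

$$
e^{2B^3-\theta\Lambda}\le\delta. \tag{1}
$$

We compare the head's averages $\bar z$ at $s$ and $\bar z'$ at $s'$ using Lemma D.1.

**Step I. Choosing a cut.** The interval $((3u-2)\Lambda,(3u-1)\Lambda]$ splits into at least $1/\delta$ intervals of length $R$. One of them, $(\sigma,\sigma+R]$, receives at most a fraction $\delta$ of the attention from $s'$. Discard $(\sigma,\sigma+\Delta]$ in $X'$. Note that $\sigma$ is a multiple of $k_u$, $\sigma\ge\Lambda$, and $s-\sigma>\Lambda$.

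Call the positions $j\le\sigma$ *early*. Their states are identical in the two inputs. The other remaining positions are *late*. They form $(\sigma,s)$ in $X$ and its translate by $\Delta$ in $X'$.

**Step II. Matching late positions.** Within the $u$-block of $s$, match $j$ with $j+\Delta$. They have the same $(u-1)$-type and the same lag.

For each complete late $u$-block $I$ and each $(u-1)$-type $(c,i)$, match the group of positions of that type in $I$ with the group of that type in $I+\Delta$. For a slope $p$, the positional weights of these groups are a common factor times

$$
G_c^{\phi_u(e)}(pk_{u-1})\quad\text{and}\quad G_c^{\phi_u(e')}(pk_{u-1}),
$$

where $e,e'$ are the letters of the two blocks. Their ratio lies in $[e^{-\delta},e^\delta]$, and this persists after integration over $\mu$.

Positions in matched groups are at most $\Delta+k_u\le R_{u-1}$ apart. By $(\ast_{u-1})$ their states differ by at most $\varepsilon$. So the full unnormalized weights of matched groups have ratio in $[e^{-\zeta},e^\zeta]$, where $\zeta=\delta+2B^2\varepsilon$.

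**Step III. Matching early positions.** First suppose $\mu$ is supported on $[-\theta,\infty)$. For $p>\theta$, lags exceeding $\Lambda$ carry at most a fraction $e^{-p\Lambda}$ of the positional weight. By (1), they carry at most a fraction $\delta$ once logits are included. On both sides, discard the weight that slopes $p>\theta$ give to early positions. For the remaining slopes, $|p|\Delta\le\delta$. Matching each early position with itself again gives ratios in $[e^{-\zeta},e^\zeta]$.

Otherwise $\mu$ is a point mass at $p<-\theta$. By (1) and $\sigma\ge\Lambda$, all positions beyond $\sigma$ together carry at most a fraction $\delta$ on each side. In this case discard all of them, and match each early position with itself. The ratios lie in $[e^{-\zeta},e^\zeta]$ up to the common factor $e^{p\Delta}$.

**Step IV. Conclusion.** In both cases the discarded fractions sum to at most $3\delta$. Lemma D.1 gives

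$$
\|\bar z-\bar z'\|\le8B\delta+(1+4B^3)\varepsilon .
$$

Sum over heads, add the residual, and apply the FFN. Since $B\ge2$, the new states differ by at most

$$
(1+B)\big[\varepsilon+8B^2\delta+(B+4B^4)\varepsilon\big]\le B^8(\varepsilon+\delta)\le\varepsilon_u .\qquad∎
$$

To prove the theorem, take $\phi$ from Lemma B.1 with $r=\lceil30U\log_2B\rceil$. Its length is $m=16r^2+3\le(200\,U\log B)^2$. Since $40r^2\le2^{0.7r}$, we have $B^{9U}\delta\le0.1$.

*Proof of part 1.* Take every $\phi_u=\phi$, so $k_U=m^U\le n-2$. Let $\nu=3U\Lambda/k_U$, and use $w=a^\nu aaa\cdots$ and $w'=a^\nu baa\cdots$. The inputs differ at some position $j$ in $U$-block number $\nu+1$. The position $L=j+n-2$ lies in a later block, so it has the same $U$-type in both. The targets differ by $2$ and the outputs by at most $0.1$. One of the two errors is at least $0.95$.

*Proof of part 2.* Take $\phi_1=\dots=\phi_{U-1}=\phi$. Put $k=m^{U-1}\le(n-1)/4$ and $N=\lceil n/k\rceil$. Fix an index $i_0$ at which $\phi(a)$ and $\phi(b)$ differ. Obtain $\phi_U(e)$ from $\phi(e)$ by replacing its $i$-th letter $c$ with

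$$
a^Naaa\,c\quad(i\ne i_0),\qquad\qquad a^Nbba\,c\quad(i=i_0).
$$

Each $G_c(\lambda)$ becomes $G_c((N+4)\lambda)$ plus a nonnegative term common to both words. So $\phi_U(a),\phi_U(b)$ are $\delta$-twins. Also $k_U=m(N+4)k\le n^2$. In a concatenation of these words, $bb$ occurs exactly once per word.

Let $P$ be the longest common prefix of $\phi^{U-1}(a)$ and $\phi^{U-1}(b)$. Let $Q$ consist of the last $n-1$ tokens of $\phi^{U-1}(a^Nbba)P$. Since $n-1\ge4k$, the word $Q$ contains $\phi^{U-1}(bb)$. By Lemma B.1, $Q$ occurs exactly once in each $U$-block and nowhere else. It is followed by some token $\tau$ in blocks with letter $a$, and by $-\tau$ in blocks with letter $b$.

Let $\nu=3U\Lambda/k_U$, and use $w=a^{100\nu}a$ and $w'=a^\nu b^{99\nu}a$. Let $L$ be the end of the occurrence of $Q$ in the last block. In $\mathsf{IH}_n$ there are $100\nu$ exact matches. There are at most $101\nu n^2$ other terms, each of relative weight at most $e^{-2\beta}\le n^{-4}$. The two targets are therefore within $3n^{-2}$ of $\tau$ and of $-0.98\tau$. They differ by at least $1.97$, while the outputs differ by at most $0.1$. One error exceeds $0.9$.

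In both parts, $L\le303U\Lambda+n\le n^2B^{O(U)}$. ∎

### B.2 Proof of Theorem 3.4

Call a set of integers *$\kappa$-separated* if distinct elements differ by at least $\kappa$.

**Lemma B.3 (Locating sparse events).** *Let $1\le\kappa\le K$ be integers, $m=K/\kappa$ and $T=\lceil\log2\kappa\rceil$. There is $H=O(T+\sqrt{mT})$ such that any finite $\kappa$-separated sets $J,J'$ of positive integers that differ within $[1,K]$ satisfy*

$$
\max_{1\le h\le H}\Big|\sum_{j\in J}e^{-hj/K}-\sum_{j\in J'}e^{-hj/K}\Big|\ge e^{-6H}.
$$

*Proof.* Let $j_0\le K$ be the least element of the symmetric difference, say $j_0\in J$. Delete the common elements below $j_0$. Represent the rest by *nodes* $t=(j-j_0)/\kappa$. In $[0,1)$, the set $J$ has only the node $0$, and $J'$ has at most one node $t_1\ge1/\kappa$. Each set has at most one node in each interval $[i,i+1)$.

**Step I. A test polynomial.** Let $y(t)=1-e^{-t/m}$ and $Y=y(T)$. Then $\frac12\min(1,T/m)\le Y\le T/m$.

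Form a multiset $\mathcal R$ of $2T+1$ points. It contains $1$. For each of $J,J'$ and each $1\le i\le T$, it also contains that set's node in $[i,i+1)$, or $i$ if there is none. For $\tau\in[i,i+1)$, concavity gives $y(\tau)\ge iY/T$. Hence, for $y\in[0,1]$ and $\xi=y/Y$,

$$
Q(y):=\prod_{\tau\in\mathcal R}\Big(1-\frac y{y(\tau)}\Big)\quad\text{satisfies}\quad |Q(y)|\le T\Big(\frac{T^T}{T!}\Big)^2\max(1,\xi)^{2T+1}\le e^{3T}\max(1,\xi)^{2T+1}.
$$

Let $N=\lceil e^3/\sqrt Y\rceil$. The identity $F(\sin^2\vartheta)=\big(\frac{\sin N\vartheta}{N\sin\vartheta}\big)^2$ defines a polynomial of degree $N-1$. It satisfies $F(0)=1$ and $0\le F(y)\le\min(1,e^{-6}/\xi)$ on $[0,1]$. Set

$$
P(y)=(1-y)\,Q(y)\,F(y)^{2T+3}.
$$

Its degree is at most $H:=N(2T+3)=O(T+\sqrt{mT})$. We have $|P|\le e^{3T}$ on $[0,1]$, and $|P(y)|\le e^{-9T-18}(1-y)\xi^{-2}$ when $\xi\ge1$.

**Step II. Summing over nodes.** We have $P(0)=1$, and $P(y(t))=0$ at every node in $[1,T+1)$. At $t_1$ all factors lie in $[0,1]$, so concavity gives

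$$
P(y(t_1))\le1-y(t_1)/y(1)\le1-t_1\le1-1/\kappa .
$$

Since $(1-y(t))/y(t)^2=1/(4\sinh^2(t/2m))\le m^2/t^2$, the nodes $t\ge T+1$ contribute in absolute value at most

$$
2e^{-9T-18}\,Y^2m^2\sum_{i>T}i^{-2}\le 2Te^{-9T-18}\le\frac1{2\kappa}.
$$

Thus the sum of $P(y(t))$ over $J$ exceeds the sum over $J'$ by at least $1/(2\kappa)\ge e^{-T}$.

**Step III. Expanding.** With $v=1-y=e^{-(j-j_0)/K}$, write $P=\sum_{h=1}^Hc_hv^h$. Lemma D.3 gives $\sum_h|c_h|e^{hj_0/K}\le e^{3T}(4e^2)^H$. The maximum in the statement is therefore at least $e^{-4T}(4e^2)^{-H}\ge e^{-6H}$. ∎

**Windows and normalization.** Set $x_j=\#$ for $j<0$, and write $w_s^k=(x_s,x_{s-1},\dots,x_{s-k+1})$. In all constructions we keep a constant coordinate and an indicator of position $0$.

For a slope $p>0$, these coordinates let us add $-\log(1-e^{-p})\le\log(1+1/p)$ to the logit of position $0$. The softmax denominator then equals $\sum_{j\ge1}e^{-pj}$ for every $s\ge1$. So, for a signal $f$ with $f_0=0$, the head returns exactly

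$$
(e^p-1)\sum_{j=1}^se^{-pj}f_{s-j}. \tag{2}
$$

*Proof of the theorem.* We first allow arbitrary Lipschitz maps as FFNs. Let $k_u=\min(n,\lceil n^{1/U}\rceil^u)$. We maintain the invariant that after layer $u$, position $s$ holds the one-hot code of $w_s^{k_u}$ and the two auxiliary coordinates, with zeros elsewhere. The embedding provides this for $u=0$.

**Step I. Attention.** Write $k=k_{u-1}$, $K=k_u$ and $\kappa=\lceil k/2\rceil$, and take $H$ from Lemma B.3. Use $H$ heads with slopes $h/K$, writing to separate coordinates. By (2), head $h$ returns, for every word $\omega\ne\#^k$,

$$
(e^{h/K}-1)\sum_{j\in J_s(\omega)}e^{-hj/K},\qquad J_s(\omega)=\{j\ge1:w^k_{s-j}=\omega\}.
$$

We claim that two positions with different $K$-windows, in any two inputs, now have states at distance at least $e^{-6H}/K$. This is clear if their $k$-windows differ.

Otherwise, let the first difference be at lag $t\in[k,K-1]$, and put $j=t-k+1$. The two $k$-windows at lag $j$ differ only in their last letter. By Lemma D.2, one of them, $\omega$, has no period $\le(k-1)/2$. We can take $\omega\ne\#^k$: this is automatic for $k\ge3$, and for $k\le2$ either word qualifies. Occurrences of $\omega$ are $\kappa$-separated, and the two occurrence sets differ at $j\le K$. Lemma B.3 proves the claim.

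**Step II. Decoding.** By the claim, the map from reachable states to the code of $w_s^K$ is well defined and $Ke^{6H}$-Lipschitz. Extend it to $\mathbb R^D$ coordinatewise with the same constant (McShane's extension), and let the FFN be this map minus the identity.

All states lie in $[-1,1]^D$, $\sum_h\|V_h\|=H$, and $\|A_h\|_{1,1}\le\log(1+K)$. Here $K/\kappa=O(n^{1/U})$ and $T=O(\log n)$, with $T=1$ in the first layer. The gain is thus $e^{O(E_U)}$.

In layer $U$ we may instead output any $[-1,1]^D$-valued function of $w_s^n$, at the cost of a factor $2$. Outputting $x_{s-n+2}$ gives part 1.

**Step III. Retrieval.** For part 2, let layer $U$ output $x_s$, $X_{s-n+2:s}$, $X_{s-n+1:s-1}$ and $\mathbb I\{s<n\}$, reading $\#$ as $0$ and leaving the first coordinate empty. Add one head with slope $0$, value $x_s$, and logit

$$
X_{L-n+2:L}^\top W^\star X_{s-n+1:s-1}-\Gamma\,\mathbb I\{s<n\},\qquad\Gamma=2\|W^\star\|_{1,1}+\log(4n/\varepsilon).
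$$

Positions $s<n$ receive mass at most $\varepsilon/4$, so the error is at most $\varepsilon/2$.

**Step IV. ReLU networks.** By Lemma D.4, replace each FFN on the box by a ReLU network that is $\eta$-close and whose Lipschitz constant is larger by at most $1$. By Lemma D.1, attention is Lipschitz on bounded sequences, in the supremum over positions, with a constant independent of $L$. For small $\eta$, the output therefore changes by at most $\varepsilon/2$ at all lengths. ∎

### B.3 Proof of Proposition 3.6

The output is affine in the tokens. As $L\to\infty$, heads with $p_h\le0$ put vanishing weight on each fixed lag. So the coefficient of $x_{L-j}$ tends to the $j$-th Taylor coefficient $c_j$ of

$$
C(z)=e_1^\top\prod_{u=U}^{1}\Big(I+\sum_{h:\,p_{u,h}>0}V_{u,h}\frac{(1-e^{-p_{u,h}})z}{1-e^{-p_{u,h}}z}\Big)v,
$$

where $v$ is half the difference of the embeddings of $+1$ and $-1$. Put $N=n-2$. Maximizing the error over signs and applying Fatou's lemma gives $\sum_j|c_j-\mathbb I\{j=N\}|\le1/2$.

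Let $f(\vartheta)=\frac12(C(e^{i\vartheta})+C(e^{-i\vartheta}))$. On the disc $|\vartheta-\pi|\le1$, both arguments of $C$ have negative real part and modulus at most $e$. So $f$ is analytic there, with $|f|\le B(1+eB)^U$.

On the real axis, $f$ is real and $|f(\vartheta)-\cos N\vartheta|\le1/2$. Hence $|f(\pi)|\ge1/2$, and $f$ has at least $2\lfloor N/2\pi\rfloor$ zeros within distance $1/2$ of $\pi$. Jensen's formula bounds this number by $\log_2(2B(1+eB)^U)$. ∎

## C Proofs in Section 4

### C.1 Proof of the Lower Bound

Size $\mathrm{poly}(n)$ gives $\log B=O(U\log n)$. Theorem 3.1 then forces $n\le(CU^2\log n)^{2U}$, where $C$ depends only on the polynomial. If $U\le\log n$, this gives $\log n\le2U(3\log\log n+\log C)$, as required. If $U>\log n$, there is nothing to prove. ∎

### C.2 Reading a Sparse Signal

On Boolean inputs, a threshold gate with integer weights equals $\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$ for an integer affine form $t$. So a constant-depth threshold circuit of polynomial size and weights can be run at every position in $O(1)$ layers, writing to fresh coordinates. We call this a *circuit*. Circuits can add, compare and take residues of polynomially bounded integers stored in one-hot form.

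On non-Boolean inputs, every gate still returns a value in $[0,1]$. An AND gate with inputs in $[0,1]$ returns exactly $0$ if one input is $0$.

Let $n$ be large and $m=\lfloor(\log n)^{1/3}\rfloor$.

**Lemma C.1.** *Let $1\le\kappa\le n$ and $K=m\kappa$. Suppose each position $j$ holds a bit $f_j$, where $f_j=0$ for $j\le0$ and the support of $f$ is $\kappa$-separated on every input. Then $O(1)$ layers of size $\mathrm{poly}(n)$ give every position $s$ the exact bits $f_{s-1},\dots,f_{s-K}$.*

*Proof.* Call a lag $i\ge1$ *marked* if $f_{s-i}=1$.

**Step I. The nearest mark.** Let $d_s$ be the least marked lag, or $K+1$ if there is none up to $K$. For each $i\le K$, use a head with slope $10$, logit $10(i-\frac12)f_j$ and value $f_j$. Scale positional weights so that lag $1$ has weight $1$. Then unmarked positions have total weight below $2$.

If $d_s\le i$, some marked position has weight at least $e^5$, so the output exceeds $0.9$. If $d_s>i$ and $s\ge1$, lag $1$ is unmarked and the marked positions have total weight below $2e^{-5}$. The output is then below $0.1$, as it is for $s=0$. A ramp from $0.1$ to $0.9$ rounds these outputs exactly, which gives $d_s$.

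**Step II. Coarse reading.** Split $(0,K]$ into $m^2$ equal half-open *cells*. For cell $c$, put $v_c=e^{-c/m^2}$ and

$$
P_c(v)=\frac v{v_c}\big(1-(v-v_c)^2\big)^{m^3}.
$$

This polynomial has no constant term, degree $2m^3+1$, and coefficient $\ell_1$ norm at most $e\,5^{m^3}=\mathrm{poly}(n)$. By (2), one layer with slopes $h/K$ computes, for every cell $c$ and every $g\le K+1$,

$$
r_{c,g}=\sum_{i\text{ marked}}P_c(e^{-i/K})\,\mathbb I\{d_{s-i}=g\}.
$$

Suppose cell $c$ contains a marked lag $i$. Then $0\le e^{-i/K}-v_c\le m^{-2}$, so $P_c(e^{-i/K})\ge1-1/m$. Any other marked lag $i'$ has $|i'-i|\ge\kappa$, and hence $|e^{-i'/K}-v_c|\ge1/(4m)$ for large $m$. These lags contribute nonnegative terms totalling at most

$$
e\cdot e^{-m/16}\sum_{i'\text{ marked}}e^{-i'/K}\le e(m+1)e^{-m/16}<0.1 .
$$

Applying the ramp to $(r_{c,g})_g$ therefore gives the exact one-hot code of $d_{s-i}$. For cells without a mark we only know that the results lie in $[0,1]$.

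**Step III. Exact positions.** The marked lags $i_1<\dots<i_t\le K$ satisfy $t\le m$ and

$$
i_1=d_s,\qquad i_{l+1}=i_l+d_{s-i_l},
$$

and this recursion gives $i_{t+1}>K$.

In parallel, try each of the at most $(m^2+1)^m\le n$ cell sequences $(c_1,\dots,c_t)$ with $0\le t\le m$. Compute a candidate $i_l$ as $d_s$ plus the gaps read at $c_1,\dots,c_{l-1}$. Test that $i_l\in c_l$ for all $l\le t$ and that $i_{t+1}>K$.

The true sequence uses only exact readings and passes every test. For any other sequence, consider the first index at which it departs from the true one, including by ending too early or too late. That test uses only exact readings, and it fails. The conjunction of its tests is then exactly $0$.

Thus $f_{s-i}$ is the OR, over sequences, of the event that all tests pass and some candidate $i_l$ equals $i$. This is a circuit. ∎

### C.3 Proof of the Upper Bound

Applying Lemma C.1 with $\kappa=1$ to the signals $\mathbb I\{x_j=1\}$ and $\mathbb I\{x_j=-1\}$ gives each position $w_s^{m+1}$. We show that $O(1)$ layers extend $w_s^{3\kappa+1}$ to $w_s^{3\kappa+1+K}$, where $K=m\kappa$.

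**Step I. Sparse channels.** Let $\omega_j=w_{j-\kappa}^{2\kappa+1}$, also read as an integer in base $3$. Position $j$ knows $\omega_j,\dots,\omega_{j+\kappa}$. For $q$ among the first $5\kappa^2$ primes and a residue $c$, call $j$ *active in channel $(q,c)$* if

$$
\omega_j\equiv c\pmod q,\qquad\omega_{j+i}\not\equiv c\pmod q\quad(1\le i\le\kappa).
$$

A circuit decides this, using the fixed weights $3^l\bmod q$. Every channel is $\kappa$-separated, and no $j\le0$ is active.

Suppose $\omega_j$ has no period $\le\kappa$. Then $\prod_{i=1}^\kappa|\omega_j-\omega_{j+i}|$ is a nonzero integer below $3^{\kappa(2\kappa+1)}$, so it has fewer than $5\kappa^2$ prime factors. Hence $j$ is active in some channel.

Apply Lemma C.1 in parallel to the activity bit of each channel, and to its product with each bit of the letterwise one-hot code of $\omega_j$. Position $s$ learns which $j\in[s-K,s)$ are active, together with their words $\omega_j$.

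**Step II. Periodic stretches.** Let $j\in[s-K,s)$ be inactive in every channel. Let $j^+>j$ be the first index that is active or equals $s$, so that $\omega_{j^+}$ is known. Each of $\omega_{j^+-1},\dots,\omega_j$ has a period $\le\kappa$.

In particular, the oldest $2\kappa$ letters of $\omega_{j^+}$ have least period $\pi\le\kappa$. Continuing them by one letter with period $\pi$ gives a word that agrees with $\omega_{j^+-1}$ except possibly in its last letter. By Lemma D.2 the two are equal. Repeating this argument, the same continuation yields $\omega_j$. A circuit computes it by trying all pairs $(j^+,\pi)$.

The oldest letters of $\omega_{s-1},\dots,\omega_{s-K}$ are the $K$ new tokens.

**Step III. Iteration.** Each round lets us replace $\kappa$ by $\lfloor m/3\rfloor\kappa$. After $O(\log n/\log\log n)$ rounds, every position holds $w_s^n$ exactly, which gives $\mathsf G_n$. For $\mathsf{IH}_n$, append the retrieval layer of Appendix B.2 with $\varepsilon=e^{-n}$. All dimensions and weights are polynomial in $n$. ∎

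## D Useful Lemmas

**Lemma D.1.** *Let $\bar z,\bar z'$ be weighted averages of finitely many points of $[-B,B]^D$. Suppose that, after discarding fractions $\eta,\eta'<1$ of their weights, the rest splits into matched groups with two properties:*

- *any two points on opposite sides of a matched pair of groups are within $\varepsilon$;*
- *for one $c>0$, the weight ratio of every matched pair lies in $[ce^{-\zeta},ce^\zeta]$.*

*Then $\|\bar z-\bar z'\|\le2B(\eta+\eta'+\zeta)+\varepsilon$.*

*Proof.* Discarding a fraction $\eta$ moves an average by at most $2B\eta$. The normalized group weights differ by at most $2\zeta$ in $\ell_1$, by the inequality $\|\mathrm{softmax}(\theta)-\mathrm{softmax}(\theta')\|_1\le2\|\theta-\theta'\|_\infty$ (Edelman et al., 2022, Corollary A.7). The means of matched groups differ by at most $\varepsilon$. ∎

**Lemma D.2 (Robson).** *Two words of length $k$ that differ only in their last letter cannot both have a period at most $(k-1)/2$.*

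*Proof.* If $\omega,\omega'$ have such periods $\pi,\pi'$, then
$$\omega_k=\omega_{k-\pi}=\omega'_{k-\pi}=\omega'_{k-\pi-\pi'}=\omega_{k-\pi-\pi'}=\omega_{k-\pi'}=\omega'_{k-\pi'}=\omega'_k.\qquad∎$$

**Lemma D.3.** *If $P(v)=\sum_{h=0}^Hc_hv^h$, then $\sum_h|c_h|\le(4e)^H\max_{[0,1]}|P|$.*

*Proof.* Interpolate at the points $i/H$. The $i$-th Lagrange polynomial has coefficient $\ell_1$ norm at most $2^HH^H/(i!(H-i)!)$. These bounds sum to $4^HH^H/H!\le(4e)^H$. ∎

**Lemma D.4.** *On a box, a $\lambda$-Lipschitz map $\mathbb R^D\to\mathbb R^D$ is a uniform limit of two-layer ReLU networks that are $(\lambda+1)$-Lipschitz on that box.*

*Proof.* Work coordinatewise. Mollification preserves the Lipschitz constant. Approximate the mollified function in $C^1$ on the box by a polynomial, and write the polynomial as a finite linear combination of powers of linear forms. Replace each power by a fine piecewise linear interpolant. This approximates its values and derivatives uniformly, and the result is a two-layer ReLU network. ∎
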